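# A SHORT CONVERGENCE PROOF FOR MINIMUM DISCRIMINATION INFORMATION HIDDEN MARKOV MODELING, UNDER A NECESSARY AND SUFFICIENT BOUNDARY CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

An elementary proof is given of the convergence theorem of Ephraim, Dembo and Rabiner for minimum discrimination information estimation of zero mean Gaussian autoregressive hidden Markov models. The proof consists of one identity, one lower bound, and Fatou's lemma. The theorem as printed in 1987 needs a correction, since an example shows that it can fail when a transition probability tends to zero. It is proved here under its original assumptions (covariance data with positive definite extensions, and iterates in a compact set of models), together with a condition on the accumulation points which is shown to be necessary. The condition holds automatically at models whose initial and transition probabilities are positive.

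## 1. Introduction

Ephraim, Dembo and Rabiner [1] fit a hidden Markov model (HMM) to partial covariance data by alternating two steps. The first finds the probability distribution (PD) which matches the data and has minimum discrimination information (MDI) with respect to the model. The second reestimates the model from that PD. Their main result [1, Theorem 2] states that accumulation points of the iteration are fixed points, that the iterates approach the set of fixed points, and that the MDI measure tends to its value at any accumulation point.

The proof outlined in [1] has two layers. The MDI PD is obtained by extending results of Csiszár [3] and Gray *et al.* [4]. The iteration is then written as a composition of mappings, and a general convergence theorem for point-to-set mappings is applied. Wu [5] and Gunawardana and Byrne [6] treat related algorithms in the same way. This route requires proofs that the objective is continuous and that the mapping is closed. The details are deferred in [1] to a journal version [2]. We have not had access to the text of [2], whose assumptions may differ, so all comparisons below refer to [1].

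We replace both layers by a single observation. If only one state sequence is kept in the normalizing sum of the MDI PD, the resulting bound confines the Lagrange multipliers to a compact set. For a fixed model this proves that the MDI PD exists. Along the iteration it makes the multipliers converge, and Fatou's lemma finishes the proof. No projection theorem, implicit function theorem, or theory of closed mappings is used.

The argument also shows exactly when the theorem is true. Theorem 1(b) of [1] asserts that certain matrices are positive definite for every time and state. This can be false for a state which the model cannot occupy at that time, and the convergence theorem can then be false too (Section 3.2). We require only that these matrices be positive semidefinite at the accumulation points, for the times and states which the iterates reach, and we prove that this is necessary. Thus the theorem is obtained for every sequence for which its conclusions hold.

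Several ingredients are classical. The identity (5) is the usual one for exponential families [3], and the alternating minimization viewpoint is that of Csiszár and Tusnády [7]. The compactness of level sets of the Gaussian divergence is a standard tool (e.g., see [8]). The reestimation formulas are those of [1]. Passing to the limit directly in a descent inequality is also familiar, e.g., from [9], where continuity of the objective is assumed. The MDI measure does not have this continuity in general.

## 2. The descent algorithm

### 2.1 Problem formulation

Let $y=(y_0,\ldots,y_T)$, $y_t\in\mathbb R^N$, be the observations, and let $x=(x_0,\ldots,x_T)$, $x_t\in\{1,\ldots,M\}$, be a state sequence, or *path*. A model $\lambda=(\pi,A,S)$ defines a PD $P_\lambda$ of $(x,y)$ with density

$$p_\lambda(x,y)=w_\lambda(x)\prod_{t=0}^T\mathcal N(y_t;0,S_{x_t}),\qquad w_\lambda(x)=\pi_{x_0}\prod_{t=1}^T a_{x_{t-1}x_t}. \tag{1}$$

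The probability vector $\pi$ and the transition matrix $A$ may have zero entries. The covariances are autoregressive (AR) of a fixed order $r<N$:

$$S_\beta^{-1}=\sigma_\beta^{-2}L_\beta^{\#}L_\beta .$$

Here $\#$ denotes transpose, $\sigma_\beta>0$, and $L_\beta$ is the lower triangular Toeplitz matrix with first column $(1,f_\beta(1),\ldots,f_\beta(r),0,\ldots,0)$. Distances between models are Euclidean distances between their parameters. A zero gain does not define a model, so accumulation points and compact sets are understood to have positive gains.

The data are the second moments

$$E\{y_t(i)y_t(j)\}=R_t(i,j),\qquad (i,j)\in B,\quad t=0,\ldots,T, \tag{2}$$

where $B$ is a symmetric band containing the diagonal. Let $\Omega(R)$ be the set of PD's of $(x,y)$ which satisfy (2). The MDI measure is

$$\nu(\lambda)=\inf_{Q\in\Omega(R)}D(Q\|P_\lambda),$$

where $D$ is the discrimination information. We use the fact that $D(Q\|P)\ge0$, with equality only for $Q=P$. The definition in [1] uses PD's of $y$ alone, and the two definitions are shown below to agree.

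If some $R_t$ has no positive definite extension, then every $Q\in\Omega(R)$ confines $y_t$ to a hyperplane, and $\nu\equiv\infty$. From now on we assume that such extensions exist, and $R_t$ denotes a fixed one.

### 2.2 Estimation of the source PD

Let $J(\lambda)$ be the set of pairs $(t,\beta)$ *reached* by $\lambda$, i.e., those with $P_\lambda(x_t=\beta)>0$. Consider the linear space of sequences $\Psi=(\Psi_0,\ldots,\Psi_T)$ of symmetric matrices vanishing outside $B$. Let $\mathcal D(\lambda)$ be the open subset on which $S_\beta^{-1}+\Psi_t\succ0$ for all $(t,\beta)\in J(\lambda)$. It contains $0$. For $\Psi\in\mathcal D(\lambda)$, define the PD $Q_{\lambda,\Psi}$ by the density

$$q_{\lambda,\Psi}(x,y)=\frac{p_\lambda(x,y)}{Z(\Psi,\lambda)}\exp\Big[-\frac12\sum_t y_t^{\#}\Psi_ty_t\Big], \tag{3}$$

where

$$Z(\Psi,\lambda)=\sum_{x:\,w_\lambda(x)>0}w_\lambda(x)\prod_t{\det}^{-1/2}(I+S_{x_t}\Psi_t). \tag{4}$$

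This PD gives positive probability to the same paths as $P_\lambda$. Given $x$, the $y_t$ are independent zero mean Gaussian vectors with covariances $(S_{x_t}^{-1}+\Psi_t)^{-1}$. As in [1], put

$$d(\Psi,\lambda)=\ln Z(\Psi,\lambda)+\frac12\sum_t\operatorname{tr}(R_t\Psi_t).$$

By (2), the mean of $\ln(q_{\lambda,\Psi}/p_\lambda)$ is $-d(\Psi,\lambda)$ under every $Q\in\Omega(R)$. Hence

$$D(Q\|P_\lambda)=D(Q\|Q_{\lambda,\Psi})-d(\Psi,\lambda),\qquad Q\in\Omega(R), \tag{5}$$

where both sides may be infinite.

For $V\succ0$ let $g_t(V)=\operatorname{tr}(R_tV)-\ln\det V$. Keeping any single term of (4) gives

$$d(\Psi,\lambda)\ \ge\ \ln w_\lambda(x)+\frac12\sum_t\Big[g_t(S_{x_t}^{-1}+\Psi_t)-g_t(S_{x_t}^{-1})\Big]. \tag{6}$$

Up to a constant, $g_t(V)=\sum_i(\mu_i-\ln\mu_i)$, where the $\mu_i$ are the eigenvalues of $R_t^{1/2}VR_t^{1/2}$. Thus $g_t$ is bounded below, and each set $\{g_t\le K\}$ is a compact set of positive definite matrices. This leads to the following lemma.

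**Lemma 1:** Suppose that $\lambda_n\to\lambda$, $\Psi^n\in\mathcal D(\lambda_n)$, and $d(\Psi^n,\lambda_n)\to\delta\in[-\infty,\infty)$. Then a subsequence of $\Psi^n$ converges to some $\Psi\in\mathcal D(\lambda)$ with $d(\Psi,\lambda)\le\delta$.

*Proof:* Take any path with $w_\lambda(x)>0$, and apply (6) to $(\Psi^n,\lambda_n)$ for large $n$. The terms not involving $\Psi^n$ converge. Hence each $(S^n_{x_t})^{-1}+\Psi^n_t$ stays in a compact set of positive definite matrices. It follows that $\Psi^n$ is bounded and, since the path was arbitrary, that its accumulation points lie in $\mathcal D(\lambda)$. Along a convergent subsequence, the terms of $Z(\Psi^n,\lambda_n)$ with $w_\lambda(x)>0$ converge to those of $Z(\Psi,\lambda)$. The other terms are nonnegative. □

**Theorem 1:** Assume that each $R_t$ has a positive definite extension. For every model $\lambda$, the function $d(\cdot,\lambda)$ has a unique minimizer $\Lambda$ in $\mathcal D(\lambda)$. The PD $Q_\lambda=Q_{\lambda,\Lambda}$ is the unique minimizer of $D(\cdot\|P_\lambda)$ in $\Omega(R)$, and

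$$\nu(\lambda)=D(Q_\lambda\|P_\lambda)=-d(\Lambda,\lambda). \tag{7}$$

*Proof:* Lemma 1, applied to a minimizing sequence with $\lambda_n=\lambda$, gives a minimizer $\Lambda$. Differentiating the finite sum (4) at $\Lambda$ in any direction $\Psi$, we obtain

$$0=\frac12\sum_t\operatorname{tr}\Big[\big(R_t-E_{Q_{\lambda,\Lambda}}\{y_ty_t^{\#}\}\big)\Psi_t\Big].$$

Thus $Q_{\lambda,\Lambda}\in\Omega(R)$. By (5) it is the unique minimizing PD, and (7) holds. Any other minimizer of $d$ gives the same density (3), and therefore equals $\Lambda$. □

We call $Q_\lambda$ the MDI PD and $\Lambda$ the *multiplier* of $\lambda$. The exponential factor in (3) depends only on $y$, so (5) also holds for PD's of $y$ alone, with the same $d$. Hence $\nu$ is the MDI measure of [1], and $Q_\lambda$ is the joint PD in [1, Eq. (13)].

### 2.3 Reestimation of the model

The reestimation step [1, Eq. (14)] selects a member of

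$$T_R(\lambda)=\{\lambda':\ \lambda'\text{ minimizes }D(Q_\lambda\|P_{\lambda'})\}.$$

The set $\Gamma$ of fixed points consists of those $\lambda$ for which every $\lambda'\in T_R(\lambda)$ gives $y$ the same density as $\lambda$ does.

Under $Q_\lambda$, let $n_{\alpha\beta}$ be the expected number of transitions from $\alpha$ to $\beta$, let $n_\beta$ be the expected number of visits to $\beta$, and let $U_\beta=E\sum_{t:\,x_t=\beta}y_ty_t^{\#}$. Note that $U_\beta\succ0$ when $n_\beta>0$. Up to a finite constant, $D(Q_\lambda\|P_{\lambda'})$ equals

$$-\sum_\beta Q_\lambda(x_0=\beta)\ln\pi'_\beta-\sum_{\alpha,\beta}n_{\alpha\beta}\ln a'_{\alpha\beta}+\frac12\sum_\beta\Big[Nn_\beta\ln\sigma_\beta'^2+\frac{\operatorname{tr}(L'_\beta U_\beta L_\beta'^{\#})}{\sigma_\beta'^2}\Big].$$

When $n_\beta>0$, the trace is a positive definite quadratic form in $L'_\beta$. It therefore has a unique minimizer, with positive value, in the affine space of allowed matrices. The remaining minimizers are uniquely given by

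$$\pi'_\beta=Q_\lambda(x_0=\beta),\qquad a'_{\alpha\beta}=\frac{n_{\alpha\beta}}{\sum_\gamma n_{\alpha\gamma}},\qquad \sigma_\beta'^2=\frac{\operatorname{tr}(L'_\beta U_\beta L_\beta'^{\#})}{Nn_\beta}, \tag{8}$$

unless a denominator vanishes. In that case the corresponding row or covariance is arbitrary, and no path with $w_\lambda(x)>0$ uses it.

In particular, if $\lambda$ and $\lambda'$ both belong to $T_R(\lambda)$, then $p_{\lambda'}(x,\cdot)=p_\lambda(x,\cdot)$ whenever $w_\lambda(x)>0$. These paths have total mass one, so $P_{\lambda'}=P_\lambda$. Together with the definitions of $\nu$ and $T_R$, this proves the following lemma.

**Lemma 2:** The set $T_R(\lambda)$ is nonempty, and every $\lambda'\in T_R(\lambda)$ satisfies

$$\nu(\lambda')\le D(Q_\lambda\|P_{\lambda'})\le D(Q_\lambda\|P_\lambda)=\nu(\lambda). \tag{9}$$

If $\lambda\in T_R(\lambda)$, then $\lambda\in\Gamma$. □

## 3. Convergence analysis

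### 3.1 The convergence theorem

Let $\lambda_{n+1}\in T_R(\lambda_n)$, $n\ge0$, and let $J=\bigcup_nJ(\lambda_n)$. An accumulation point $\lambda^*$, with multiplier $\Lambda^*$, will be called *regular* if

$$(S^*_\beta)^{-1}+\Lambda^*_t\succeq0\qquad\text{for all }(t,\beta)\in J. \tag{10}$$

By Theorem 1, this inequality holds for every pair reached by $\lambda^*$. Thus $\lambda^*$ is regular if it reaches all the pairs which the iterates reach, and in particular if $\pi^*$ and $A^*$ are positive. It is also regular whenever Theorem 1(b) of [1] is valid at $\lambda^*$, since that statement asserts (10) strictly and for all pairs.

**Theorem 2:** Assume that each $R_t$ has a positive definite extension. Let $\lambda_0$ be any zero mean Gaussian AR HMM, and let $\lambda_{n+1}\in T_R(\lambda_n)$.

(i) Every regular accumulation point belongs to $\Gamma$.

(ii) If the $\lambda_n$ lie in a compact set of models and all accumulation points are regular, then $\operatorname{dist}(\lambda_n,\Gamma)\to0$.

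(iii) An accumulation point $\lambda^*$ satisfies $\nu(\lambda_n)\to\nu(\lambda^*)$ if and only if it is regular.

*Proof:* Write $Q_n,q_n,\Lambda^n$ for the MDI PD of $\lambda_n$, its density and its multiplier. Write $Q^*,q^*,\Lambda^*$ for those of an accumulation point $\lambda^*$. By (9), $\nu(\lambda_n)$ decreases to a limit $v\ge0$. Also, $D(Q_n\|P_{\lambda_{n+1}})<\infty$ implies $J(\lambda_n)\subseteq J(\lambda_{n+1})$, so $J(\lambda_n)=J$ for large $n$.

By (7) and Lemma 1, there is a subsequence along which $\lambda_n\to\lambda^*$ and $\Lambda^n\to\Psi\in\mathcal D(\lambda^*)$, with

$$-v\ \ge\ d(\Psi,\lambda^*)\ \ge\ d(\Lambda^*,\lambda^*)=-\nu(\lambda^*). \tag{11}$$

All limits in $n$ below are taken along this subsequence.

*Part (iii).* Let $\lambda^*$ be regular and let $0<\theta<1$. Then $(S^*_\beta)^{-1}+\theta\Lambda^*_t\succ0$ on $J$. Hence $\theta\Lambda^*\in\mathcal D(\lambda_n)$ for large $n$, and termwise convergence in (4) gives

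$$-v=\lim d(\Lambda^n,\lambda_n)\le\lim d(\theta\Lambda^*,\lambda_n)=d(\theta\Lambda^*,\lambda^*).$$

Letting $\theta\to1$ and using (11), we obtain $v=\nu(\lambda^*)$.

Conversely, if $v=\nu(\lambda^*)$, then equality holds in (11), and $\Psi=\Lambda^*$ by uniqueness. Now (10) is the limit of the inequalities $(S^n_\beta)^{-1}+\Lambda^n_t\succ0$.

*Part (i).* Let $\lambda^*$ be regular. We have just shown that $\Lambda^n\to\Lambda^*$ and $d(\Lambda^n,\lambda_n)\to d(\Lambda^*,\lambda^*)$. Therefore $Z(\Lambda^n,\lambda_n)\to Z(\Lambda^*,\lambda^*)$, and $q_n\to q^*$ pointwise by (3).

Fix a model $\lambda$ with positive $\pi$ and $A$. By (1) and (3), there is a constant $K$ such that, along the subsequence,

$$q_n\Big[K(1+|y|^2)-\ln\frac{q_n}{p_\lambda}\Big]\ge0,$$

with $0\ln0=0$. The mean of $|y|^2$ equals $\sum_t\operatorname{tr}R_t$ under every $Q_n$ and under $Q^*$. Fatou's lemma, applied to these functions, therefore gives $\limsup D(Q_n\|P_\lambda)\le D(Q^*\|P_\lambda)$. On the other hand,

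$$v\le\nu(\lambda_{n+1})\le D(Q_n\|P_{\lambda_{n+1}})\le D(Q_n\|P_\lambda).$$

Consequently,

$$D(Q^*\|P_{\lambda^*})=v\le D(Q^*\|P_\lambda). \tag{12}$$

For an arbitrary $\lambda$, mix $\pi$ and each row of $A$ with the uniform distribution, giving the latter weight $\varepsilon$. The resulting density is at least $(1-\varepsilon)^{T+1}p_\lambda$, so letting $\varepsilon\to0$ extends (12) to $\lambda$. Thus $\lambda^*\in T_R(\lambda^*)$, and $\lambda^*\in\Gamma$ by Lemma 2.

*Part (ii).* A subsequence bounded away from $\Gamma$ would have an accumulation point outside $\Gamma$, contrary to (i). □

### 3.2 Failure of the unrestricted statement

The following example, which is not needed for the proof above, shows that regularity does not follow from the assumptions of [1]. In it, a path of vanishing probability carries a fixed share of a prescribed variance. The same mechanism is known from maximum entropy problems whose supremum is not attained [10, Section 12.3].

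Take $N=1$, $r=0$, $M=T=2$, and $(R_0,R_1,R_2)=(36,8,36)$. Consider the left-to-right models

$$\pi=(1,0),\quad A=\begin{pmatrix}\varepsilon&1-\varepsilon\\0&1\end{pmatrix},\quad S_1=s\in[56,62],\quad S_2=u\in[9,12]. \tag{13}$$

The possible paths are $122$, $112$ and $111$, with weights $1-\varepsilon$, $\varepsilon(1-\varepsilon)$ and $\varepsilon^2$. We show that, for small $\varepsilon>0$, reestimation preserves (13) and contracts $\varepsilon$. All estimates as $\varepsilon\to0$ are uniform in $s$ and $u$.

Put $h=(1/u-1/s)^{-1}$, so that $10.5<h<15.5$. For $t=1,2$, let $m_t=Q_\lambda(x_t=1)$ and $c_{t\beta}=(S_\beta^{-1}+\Lambda_t)^{-1}$. Then

$$m_tc_{t1}+(1-m_t)c_{t2}=R_t,\qquad \frac1{c_{t2}}=\frac1{c_{t1}}+\frac1h. \tag{14}$$

In particular, $c_{t2}\le R_t\le c_{t1}$ and $c_{t2}<h$. By (3),

$$\frac{Q_\lambda(112)}{Q_\lambda(122)}=\varepsilon k_1,\qquad \frac{Q_\lambda(111)}{Q_\lambda(122)}=\frac{\varepsilon^2k_1k_2}{1-\varepsilon},\qquad k_t=\Big(\frac{1+u\Lambda_t}{1+s\Lambda_t}\Big)^{1/2}.$$

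Since $\Lambda_1=1/c_{12}-1/u\ge1/72$, we have $k_1^2\le84/128<(5/6)^2$. Also,

$$k_2^2=\frac us\Big(1+\frac{c_{21}}h\Big)\le c_{21}\le\frac{36}{m_2}.$$

Hence $m_2=Q_\lambda(111)=O(\varepsilon^2m_2^{-1/2})$, which gives

$$m_2=O(\varepsilon^{4/3}),\qquad m_1\le\tfrac56\varepsilon+O(\varepsilon^{4/3}).$$

By (14), $m_2c_{21}\ge20$. Thus $c_{21}\to\infty$, $c_{22}=h+o(1)$, and $m_2c_{21}=36-h+o(1)$. Since $\Lambda_1>0$, we have $c_{11}<s$, so $m_1c_{11}=o(1)$ and $c_{12}=8+o(1)$. The formulas (8) leave $\pi$ and the second row of $A$ unchanged, and give

$$\varepsilon'=\frac{m_1+m_2}{1+m_1}\le\tfrac56\varepsilon+O(\varepsilon^{4/3}),$$

$$s'=\frac{36+m_1c_{11}+m_2c_{21}}{1+m_1+m_2}=72-h+o(1),$$

$$u'=\frac{(1-m_1)c_{12}+(1-m_2)c_{22}}{2-m_1-m_2}=\frac{8+h}2+o(1).$$

For all sufficiently small $\varepsilon>0$, the new model therefore satisfies (13), and $0<\varepsilon'\le\frac67\varepsilon$. Started at such a model, the iteration stays in a compact set of models and meets every assumption of [1, Theorem 2].

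Each accumulation point $\lambda^*$ has the form (13) with $\varepsilon=0$, so its only path is $122$. Reestimating it gives $s'=36$ and $u'=22$. This changes the variance of $y_0$, so $\lambda^*\notin\Gamma$. Moreover, $\Lambda_2^*=1/36-1/u$, and hence

$$\frac1s+\Lambda^*_2=\frac1{36}-\frac1h<0.$$

Thus $\lambda^*$ is not regular, and $\nu(\lambda_n)\not\to\nu(\lambda^*)$ by Theorem 2. Parts (i) and (iii) of [1, Theorem 2] both fail for this sequence.
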